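\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{teo}{Theorem}
\newtheorem{definition}[teo]{Definition}
\newtheorem{assumption}[teo]{Assumption}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{corollary}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem*{notation*}{Notation and conventions}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{\bf Causal Poisson regression with additive effects of the target: polynomial time recovery from one environment for most intercepts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized linear model for a target variable can reveal its causal parents from one data environment, but existing procedures of this kind search through subsets of covariates. We remove the search for a Poisson log-linear target whose parents are observed and which shifts the covariates additively, by an arbitrary unknown function of the count. The unshifted covariates may have any sub-Gaussian joint distribution under which the linear predictor is bounded and has variance bounded away from zero. No sparsity, faithfulness or identification margin is assumed, and the covariates may be observed through an unknown invertible linear mixing. We characterize the causal coefficients as the minimum variance solution of linear equations in the second and third cumulants of the covariates given the target. For all intercepts in a bounded range, outside a set of arbitrarily small measure, a polynomial time algorithm estimates the $p$ coefficients to accuracy $\varepsilon$ from $O(p^3\varepsilon^{-8})$ observations. The constant depends only on that measure and on the bounds above. At the worst intercept, exponentially many observations in $\varepsilon^{-2}$ are necessary, and with no restriction on the covariates the problem is NP-hard. Without the boundedness and moment conditions, the additive model with canonical link is identified for all covariate distributions exactly when the response family is not sub-Gaussian.
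\end{abstract}

\section{Introduction}\label{sec:intro}

To predict how a target variable responds to an intervention, one needs its regression on its direct causes. In an observational study these causes are recorded alongside other variables, some of which are effects of the target. Effects are often excellent predictors, so the best fitting regression is generally not the causal one.

Invariant causal prediction \citep{peters16} tells causes from effects by comparing several environments and testing every subset of covariates. The exponential cost is intrinsic: \citet{gu25} show that it is NP-hard to decide whether two environments admit a non-trivial invariant linear predictor. Efficient methods exist when the environments differ by additive interventions \citep{rothenhausler19,wang24}. A related literature observes only a linear mixture of causes and effects. There, invariant risk minimization needs a number of environments that grows with the dimension \citep{arjovsky19,rosenfeld21}. \citet{wang22} reduce this number to two in a Gaussian classification model, in which one environment is not enough.

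With a single environment, distributional assumptions have to take the place of heterogeneity. Most methods restrict mechanisms throughout the graph, as in linear non-Gaussian models \citep{shimizu06} and in graphs of count or generalized linear models \citep{park18,song26,deng26}. \citet{bodik25} restrict only the equation of the target. \citet{polinelli24} make a particularly simple proposal of this kind. If the target follows a generalized linear model with known dispersion, then the Pearson risk of the causal model is known in advance, and one can look for a set of covariates that attains it. Their algorithm fits all $2^p$ submodels. They single out this cost as a challenge and offer a stepwise alternative, which they assess by simulation. This leaves open when the single-environment problem can be solved with polynomial amounts of computation and data.

This paper gives a positive answer for a Poisson log-linear target with observed parents, when the target acts additively on the covariates. We assume that the unshifted covariates are sub-Gaussian and that the linear predictor is bounded, with variance bounded away from zero. Their joint distribution is otherwise arbitrary. Our main result, Theorem~\ref{th:main}, shows that for all intercepts in a bounded range, outside a set of prescribed small measure, a short sequence of semidefinite programs recovers the causal coefficients from polynomially many observations. It does so even after an unknown invertible linear mixing of the covariates, when there is no correct subset to search for. Finite sample guarantees in causal discovery usually assume a gap between the causal model and its competitors. Here the gap is proved, and it does not depend on the dimension. To our knowledge, no earlier single-environment method has a polynomial guarantee over such a class of covariate distributions.

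The idea is that conditioning on the target \emph{tilts} the distribution of its causes and \emph{translates} that of its effects. Cumulants of order two and higher ignore translations. Under a tilt, the covariance moves at a rate given by the third cumulant contracted with the causal coefficients, and this relation is linear in those coefficients. The tilting identity is familiar from case-control studies \citep{prentice79}. Moments of the covariates given the response are the basis of inverse regression \citep{li91,cook91,yin03}, and tilted cumulants are used in independent component analysis \citep{yeredor00,goyal14}. Excluding a small set of intercepts is a form of smoothed analysis \citep{spielman04}, in which we perturb just one scalar.

In section~\ref{sec:model}, we define the model, characterize the causal coefficients and state the algorithm with its guarantee. Section~\ref{sec:finite} proves the guarantee. Section~\ref{sec:limits} shows what goes wrong for unrestricted covariates and at the worst intercept, and determines which other response families are identified.

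\section{Causal generalized linear model with additive effects}\label{sec:model}

We first describe the class of systems that we consider. We then derive linear equations for the causal coefficients and turn them into an algorithm.

\subsection{Structural equation model with an additively acting target}

Let $\nu$ be a finite measure on $\R$ that is not concentrated at a point, and let $b(\theta)=\log\int e^{y\theta}\nu(dy)$. Any dispersion parameter is absorbed into $\nu$ and $\theta$.

\begin{definition}\label{def:model}
The observed pair $(X,Y)$ follows a causal generalized linear model with additive effects if
\begin{enumerate}
\item $U$ has a distribution $Q$ on $\R^p$ that is not concentrated on an affine hyperplane;
\item given $U$, the target $Y$ has distribution $\exp\{y\theta-b(\theta)\}\nu(dy)$, where $\theta=c+\beta^\top U$ and $b(\theta)<\infty$ almost surely;
\item $X=U+\gamma(Y)$ for a measurable function $\gamma:\R\to\R^p$.
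\end{enumerate}
All of $Q$, $c$, $\beta$ and $\gamma$ are unknown. We call $\beta$ the causal coefficients.
\end{definition}

To see what this covers, take a structural causal model in which $Y$ follows a generalized linear model with canonical link given its parents. Let $N$ collect the non-descendants of $Y$, observed or hidden, with arbitrary mechanisms. Suppose that the descendants satisfy
\[
D=BD+g(N,\epsilon)+h(Y),
\]
where $B$ is strictly triangular, $g$ and $h$ are arbitrary, and $(N,\epsilon)$ is independent of the noise of $Y$. Solving for $D$ shows that any subvector $X$ of $(N,D)$ containing the parents has the form $U+\gamma(Y)$, and the parents are the support of $\beta$. The graph may be dense, and the covariates may be confounded among themselves. The restriction is that $Y$ enters additively and that descendants depend linearly on other descendants.

If $M$ is invertible, then $(MX,Y)$ satisfies the definition with coefficients $M^{-\top}\beta$. So linear mixing is included. We also allow $\beta^\top\gamma(y)$ to vary with $y$, as happens when a cause is measured only after the outcome has altered it.

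Until section~\ref{sec:families}, the target is Poisson with rate $\lambda=\exp(c+\beta^\top U)$. Sections~\ref{sec:model} and~\ref{sec:finite} use the following conditions, for a constant $L\ge1$.

\begin{assumption}\label{as:main}
The vector $U$ has mean zero and covariance matrix $V$, the intercept lies in $[-L,L]$, and
\begin{enumerate}
\item $\E\exp(v^\top U)\le\exp(L^2v^\top Vv)$ for all $v\in\R^p$;
\item $|\beta^\top U|\le L$ almost surely, and $\beta^\top V\beta\ge L^{-2}$.
\end{enumerate}
\end{assumption}

Centring $U$ costs nothing, since its mean can be moved into $c$ and $\gamma$. There is no condition on $\gamma$ or on the condition number of $V$.

\begin{notation*}
Errors are measured by $\|v\|_V=(v^\top Vv)^{1/2}$. All our constructions are equivariant under invertible linear maps of $X$. In the lemmas and proofs of sections~\ref{sec:model} and~\ref{sec:finite} we therefore take $V=I$, so that $L^{-1}\le\|\beta\|\le L$. The norm of a tensor is its largest absolute value on unit vectors. For a symmetric tensor $T$ of order three, $T[v]$ is the matrix obtained by contracting one index with $v$. The letter $C$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $L$ and may change from line to line.
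\end{notation*}

\subsection{Characterization of the causal coefficients}\label{sec:char}

For real $z$, let $P_z$ be the distribution with density $\lambda^ze^{-\lambda}/Z_z$ with respect to $Q$, where $Z_z=\E[\lambda^ze^{-\lambda}]$. Write $\E_z$, $\mu_z$, $\Sigma_z$ and $T_z$ for its expectation, mean, covariance and third central moment. For an integer $y\ge0$, Bayes' rule shows that $P_y$ is the law of $U$ given $Y=y$. The law of $X$ given $Y=y$ is a translate of it. Hence $\Sigma_y$ and $T_y$ are observable, and so is $Z_y=y!\,P(Y=y)$. The means $\mu_y$ are masked by $\gamma$.

With $K(u)=\log\E\exp(u^\top U-\lambda)$, the quantities $\mu_z,\Sigma_z,T_z$ are the first three derivatives of $K$ at $z\beta$. Therefore
\begin{equation}\label{eq:flow}
\frac{d\mu_z}{dz}=\Sigma_z\beta,\qquad \frac{d\Sigma_z}{dz}=T_z[\beta].
\end{equation}
Put $G_z=\int_0^zT_s\,ds$. Integration and the symmetry of $G_z$ give
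\begin{equation}\label{eq:key}
G_z[\beta]=\Sigma_z-\Sigma_0,\qquad G_z[v]\beta=(\Sigma_z-\Sigma_0)v\quad\text{for all }v.
\end{equation}

We record two bounds, for $V=I$. By Jensen's inequality, the density $\exp\{u^\top U-\lambda-K(u)\}$ is at most $C\exp(u^\top U)$. For bounded $u$, unit linear forms in $U$ thus have bounded moments of each fixed order under this density. Also, $dP_z/dQ$ lies in $[C^{-1},C]$ for $z\in[0,4]$. Consequently
\begin{equation}\label{eq:bounds}
\begin{aligned}
&\|\nabla^qK(u)\|\le C &&\text{for }1\le q\le8,\ \|u\|\le4L+4,\\
&C^{-1}I\preceq\Sigma_z\preceq CI &&\text{for }0\le z\le4.
\end{aligned}
\end{equation}

The first equation in \eqref{eq:key} is linear in $\beta$, but it can have many solutions. For example, it does not involve the coefficient of a child that equals $Y$ plus independent Gaussian noise. The next theorem says which solution is causal.

\begin{teo}\label{th:pop}
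For a Poisson target under Definition~\ref{def:model} and Assumption~\ref{as:main}, $\beta$ is the unique solution of
\begin{equation}\label{eq:pop}
\min_{\zeta\in\R^p}\ \zeta^\top\Sigma_0\zeta
\quad\text{subject to}\quad G_z[\zeta]=\Sigma_z-\Sigma_0\ \text{ for all }z\in[0,4].
\end{equation}
\end{teo}
\begin{proof}
By \eqref{eq:key}, $\beta$ is feasible. If $\beta+v$ is feasible too, then $G_z[v]=0$, and so $\Sigma_zv=\Sigma_0v$, for $z\in[0,4]$. As $\lambda$ is bounded above and away from zero, $\Sigma_z$ is analytic on $\R$, and the last identity holds for all $z$. The Cauchy--Schwarz inequality gives
\[
(\beta^\top\Sigma_0v)^2=(\beta^\top\Sigma_zv)^2\le(\beta^\top\Sigma_z\beta)(v^\top\Sigma_0v).
\]
By \eqref{eq:flow}, $\beta^\top\Sigma_z\beta$ is the derivative of $\beta^\top\mu_z\in[-L,L]$, so its infimum over $z$ is zero. Thus $\beta^\top\Sigma_0v=0$. The objective at $\beta+v$ then exceeds that at $\beta$ by $v^\top\Sigma_0v$, which is positive unless $v=0$.
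\end{proof}

Problem \eqref{eq:pop} involves fractional values of a count. These can be recovered from the integer ones. Define
\[
M^{(1)}_z=Z_z,\qquad M^{(2)}_z=Z_z^2\Sigma_z,\qquad M^{(3)}_z=Z_z^3T_z,
\]
and let $\sum_{y=0}^ka_{k,y}(z)w^y$ be the Taylor polynomial of degree $k$ of $w\mapsto w^z$ about $w=e^{6L}$.

\begin{lemma}\label{lem:interp}
There is a sequence $e_k\to0$, depending only on $L$, such that
\[
\Big\|M_z^{(q)}-\sum_{y=0}^ka_{k,y}(z)M_y^{(q)}\Big\|\le e_k
\qquad\text{for }z\in[0,4],\ q=1,2,3.
\]
\end{lemma}
\begin{proof}
Let $U_1,U_2,U_3$ be independent copies of $U$, with rates $\lambda_1,\lambda_2,\lambda_3$. Put
\[
H_1=1,\qquad H_2=\tfrac12(U_1-U_2)^{\otimes2},\qquad H_3=\tfrac16(2U_1-U_2-U_3)^{\otimes3}.
\]
For independent draws from $P_z$, the expectations of $H_2$ and $H_3$ are $\Sigma_z$ and $T_z$. Hence
\[
M_z^{(q)}=\E\big[H_q\,w^ze^{-\lambda_1-\dots-\lambda_q}\big],\qquad w=\lambda_1\cdots\lambda_q\in[e^{-6L},e^{6L}].
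\]
On this interval the Taylor series of $w^z$ converges uniformly in $w$ and $z\in[0,4]$. Contractions of $H_q$ with unit vectors have absolute mean at most $C$, and the claim follows.
\end{proof}

\begin{remark}
Even an exhaustive search based on the Pearson risk can fail in this model. Let $X_S$ consist of the parents and one child, equal to $1\{Y>0\}$ plus independent Gaussian noise, and let $m=\E[Y\mid X_S]$. Given $X_S$, the probabilities of $y\ge1$ are proportional to those of a Poisson$(\lambda)$ variable. So $\E[Y(Y-1)\mid X_S]=\lambda m$, and
\[
\E\big[(Y-m)^2/m\big]=\E[1+\lambda-m]=1 .
\]
If the fitted class contains $m$, this non-causal model has Pearson risk one at every parameter value, and a higher expected Poisson log-likelihood than the causal model.
\end{remark}

\subsection{Population and empirical algorithms}\label{sec:alg}

Lemma~\ref{lem:interp} and Theorem~\ref{th:pop} give a population algorithm: interpolate the cumulants, and take the minimum norm solution of a linear system.

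For the empirical version, call estimated curves $(\widehat\Sigma_z,\widehat T_z)$ \emph{$\delta$-accurate} if, in coordinates where $V=I$, they are within $\delta$ of $(\Sigma_z,T_z)$ for all $z\in[0,4]$. Let $\mathcal Z$ be the grid on $[0,4]$ with spacing $h=1/\lceil1/\delta\rceil$, and put $\widehat G_z=h\sum_{s\in\mathcal Z,\,s<z}\widehat T_s$. For a constant $C_0$ depending on $L$, consider the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\min_{\zeta\in\R^p}\ \zeta^\top\widehat\Sigma_0\zeta\quad\text{subject to}\\
&-C_0\delta\,\widehat\Sigma_0\preceq\widehat G_z[\zeta]-(\widehat\Sigma_z-\widehat\Sigma_0)\preceq C_0\delta\,\widehat\Sigma_0,\qquad z\in\mathcal Z.
\end{aligned}
\end{equation}
To solve it means to find a feasible point whose objective is within $\delta$ of the minimum.

We use two estimators of the curves. The \emph{initial curves} insert the sample values of $Z_y,\Sigma_y,T_y$ into the sums of Lemma~\ref{lem:interp}. Calling the results $\widehat M_z^{(q)}$, they are
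\begin{equation}\label{eq:initial}
\widehat\Sigma_z=\widehat M_z^{(2)}/(\widehat M_z^{(1)})^2,\qquad
\widehat T_z=\widehat M_z^{(3)}/(\widehat M_z^{(1)})^3.
\end{equation}
High accuracy would require large and rare counts, so we use these curves only to get started.

The \emph{refined curves} need a pilot estimate $\zeta$ and only the counts $0,\dots,4$. Let $\widehat\Sigma_{y,z}$ and $\widehat T_{y,z}$ be the second and third central moments of the observations $X_i$ with $Y_i=y$, weighted in proportion to $\exp\{(z-y)\zeta^\top X_i\}$. With $\ell_0,\dots,\ell_4$ the Lagrange polynomials for the nodes $0,\dots,4$, set
\begin{equation}\label{eq:refined}
\widehat\Sigma_z=\sum_{y=0}^4\ell_y(z)\widehat\Sigma_{y,z},\qquad
\widehat T_z=\sum_{y=0}^4\ell_y(z)\widehat T_{y,z}.
\end{equation}
Algorithm~\ref{alg:emp} combines the two. Its tuning parameters are fixed in section~\ref{sec:proof} as functions of $p$, $L$, the desired accuracy $\varepsilon$ and the tolerance $\rho$ of the next theorem.

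\begin{algorithm}[tb!]
\begin{enumerate}
\item Set $\delta_j=2^{-j}\delta_0$ and split the sample into batches $j=0,\dots,J$.
\item From batch $0$, compute the initial curves \eqref{eq:initial}. Solve \eqref{eq:sdp} with $\delta=\delta_0$ to obtain $\widehat\beta^{(0)}$.
\item For $j=1,\dots,J$:
\begin{enumerate}
\item From batch $j$, compute the refined curves \eqref{eq:refined} with pilot $\widehat\beta^{(j-1)}$.
\item Solve \eqref{eq:sdp} with $\delta=\delta_j$ to obtain $\widehat\beta^{(j)}$.
\end{enumerate}
\item Return $\widehat\beta=\widehat\beta^{(J)}$.
\end{enumerate}
\caption{Empirical algorithm for the causal coefficients.\label{alg:emp}}
\end{algorithm}

\begin{teo}\label{th:main}
For every $L\ge1$ and $\rho\in(0,1)$ there is a constant $C_{L,\rho}$ with the following property. Consider a Poisson target under Definition~\ref{def:model}, in any dimension $p$, with $(Q,\beta)$ satisfying Assumption~\ref{as:main}. There is a set $\mathcal E\subset[-L,L]$ of Lebesgue measure at most $\rho$, depending only on $(Q,\beta,L,\rho)$, such that for every intercept $c\in[-L,L]\setminus\mathcal E$, every function $\gamma$ and every $\varepsilon\in(0,1)$, Algorithm~\ref{alg:emp} applied to
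\[
n\ge C_{L,\rho}\,p^3\varepsilon^{-8}
\]
independent observations returns $\widehat\beta$ with $\|\widehat\beta-\beta\|_V\le\varepsilon$, with probability at least $0.9$. The number of arithmetic operations is polynomial in $n$ and $p$.
\end{teo}

In Poisson regression, changing the exposure time changes the intercept. Suppose that the log-exposure of a study is drawn once, independently of $(Q,\beta)$, so that $c$ is uniform on a subinterval of $[-L,L]$ of length $l$. Then $c\notin\mathcal E$ with probability at least $1-\rho/l$. The function $\gamma$ may even be chosen after $c$ is known.

\begin{corollary}\label{cor:parents}
In the setting of Theorem~\ref{th:main}, let $c\notin\mathcal E$ and $s_j^2=(V^{-1})_{jj}$. Suppose that every non-zero coefficient satisfies $|\beta_j|\ge\beta_{\min}s_j$, for a known $\beta_{\min}\in(0,1)$. Then the support of $\beta$ can be recovered exactly, in polynomial time and with probability at least $0.9$, from $C'_{L,\rho}\,p^3\beta_{\min}^{-8}$ observations.
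\end{corollary}
\begin{proof}
On the event of success constructed in section~\ref{sec:proof}, we have $|\widehat\beta_j-\beta_j|\le\varepsilon s_j$ for all $j$. On the same event, $\widehat s_j=(\widehat\Sigma_0^{-1})_{jj}^{1/2}$ is within a factor $C\ge1$ of $s_j$, by \eqref{eq:bounds}. Take $\varepsilon=\beta_{\min}/(3C^2)$ and select $j$ when $|\widehat\beta_j|>C\varepsilon\widehat s_j$.
\end{proof}

For unmixed covariates in an acyclic system, this recovers the causal parents. A Poisson regression on the selected variables then coincides with the one that would be fitted if the parents were known.

\section{Finite sample behaviour}\label{sec:finite}

The proof of Theorem~\ref{th:pop} used analytic continuation to arbitrarily large $z$, which is too unstable to give a polynomial rate. We first replace it by a stable argument. We then bound the errors of the convex program and of the curves.

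\subsection{A dimension-free margin for most intercepts}

For $v\in\R^p$, define
\[
\omega(v)=\sup_{0\le z\le4}\|(\Sigma_z-\Sigma_0)v\|,\qquad\kappa(v)=\beta^\top\Sigma_0v.
\]
Both depend on $c$. Program \eqref{eq:pop} can be unstable if some direction has small $\omega(v)$ and large $|\kappa(v)|$. Such directions do occur, and in high dimension there might seem to be room for one at every intercept. The next lemma rules this out, by showing that two of them at moderately close intercepts are incompatible.

\begin{lemma}\label{lem:margin}
For every $(Q,\beta)$ satisfying Assumption~\ref{as:main} and every $\rho\in(0,1)$, there is a set $\mathcal E$ of measure at most $\rho$ such that, for $c\in[-L,L]\setminus\mathcal E$,
\begin{equation}\label{eq:margin}
\rho\,|\kappa(v)|^3\le C\,\omega(v)\|v\|^2\qquad\text{for all }v\in\R^p.
\end{equation}
\end{lemma}
\begin{proof}
Call $c\in[-L,L]$ \emph{$(\delta,\tau)$-bad} if some unit vector has $\omega(v)\le\delta$ and $|\kappa(v)|\ge\tau$. Let $c$ and $\tilde c$ both be bad, with vectors $v$ and $\tilde v$. Tildes mark quantities computed at $\tilde c$, and we write $\kappa=\kappa(v)$, $\tilde\kappa=\tilde\kappa(\tilde v)$. Keep $\lambda=\exp(c+\beta^\top U)$ and put $t=e^{\tilde c-c}-1$. Then
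\begin{equation}\label{eq:change}
dP_{y+j}\propto\lambda^j\,dP_y,\qquad d\tilde P_y\propto e^{-t\lambda}\,dP_y.
\end{equation}
By \eqref{eq:flow}, for $y,z\in[0,4]$,
\begin{equation}\label{eq:drift}
v^\top(\mu_z-\mu_y)=(z-y)\kappa+O(\delta),\qquad
\tilde v^\top(\tilde\mu_z-\tilde\mu_y)=(z-y)\tilde\kappa+O(\delta).
\end{equation}

We compute the covariance of $v^\top U$ and $\tilde v^\top U$ under $\tilde P_y$ in two ways. Fix $y\in\{0,1\}$, and let $\xi=v^\top(U-\mu_y)$ and $g=\tilde v^\top(U-\tilde\mu_y)$. For $j=0,1,2,3$,
\begin{align*}
\E_{y+j}[\xi g]&=v^\top\Sigma_{y+j}\tilde v+\E_{y+j}[\xi]\,\E_{y+j}[g]\\
&=v^\top\Sigma_0\tilde v+j\kappa\,\E_{y+j}[g]+O(\delta).
\end{align*}
By \eqref{eq:change}, this gives
\[
\E_y\big[\lambda^j(\xi g-v^\top\Sigma_0\tilde v-j\kappa g)\big]=O(\delta).
\]
Multiply by $(-t)^j/j!$ and sum over $j$. Since $t$ and $\lambda$ are bounded,
\[
\sum_{j=0}^3\frac{(-t\lambda)^j}{j!}=e^{-t\lambda}+O(t^4),\qquad
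\sum_{j=0}^3j\frac{(-t\lambda)^j}{j!}=-t\lambda e^{-t\lambda}+O(t^4).
\]
The second relation in \eqref{eq:change} now yields
\begin{equation}\label{eq:stein}
\tilde\E_y[\xi g]-v^\top\Sigma_0\tilde v+t\kappa\,\tilde\E_y[\lambda g]=O(\delta+t^4).
\end{equation}
On the other hand, $g$ is centred under $\tilde P_y$, so
\[
\tilde\E_y[\xi g]=v^\top\tilde\Sigma_y\tilde v=v^\top\tilde\Sigma_0\tilde v+O(\delta).
\]
Moreover, $\tilde\E_y[\lambda g]=\tilde\E_y[\lambda]\,\tilde\E_{y+1}[g]=\tilde\kappa\,\tilde\E_y[\lambda]+O(\delta)$ by \eqref{eq:drift}. Thus \eqref{eq:stein} becomes
\[
v^\top(\tilde\Sigma_0-\Sigma_0)\tilde v+t\kappa\tilde\kappa\,\tilde\E_y[\lambda]=O(\delta+t^4),\qquad y=0,1.
\]
The first term does not depend on $y$, and disappears when we subtract the two equations. The second does depend on $y$, because
\[
\tilde\E_1[\lambda]-\tilde\E_0[\lambda]
=\frac{\mathrm{Var}_{\tilde P_0}(\lambda)}{\tilde\E_0[\lambda]}
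\ge\frac{\mathrm{Var}_Q(\beta^\top U)}{C}\ge\frac1{CL^2}.
\]
Since $|t|$ and $|\tilde c-c|$ are comparable, there is a constant $C_1$ with
\begin{equation}\label{eq:repulsion}
\tau^2|\tilde c-c|\le C_1\big(\delta+|\tilde c-c|^4\big).
\end{equation}

By \eqref{eq:bounds}, $|\kappa(v)|\le\tau_0$ for unit vectors, with $\tau_0$ depending only on $L$. Let $\tau\le\tau_0$, and cover $[-L,L]$ by at most $C\tau^{-2/3}$ intervals of length $\{\tau^2/(2C_1)\}^{1/3}$. By \eqref{eq:repulsion}, the bad points in each interval form a set of diameter at most $2C_1\delta/\tau^2$. So the $(\delta,\tau)$-bad points are covered by intervals of total length at most $C\delta\tau^{-8/3}$.

Apply this with $\tau=\tau_i=2^{-i}\tau_0$ and $\delta=\rho\tau_i^3/C_2$, for $i\ge1$, and let $\mathcal E$ be the union of the covers. Its measure is at most $(C\rho/C_2)\sum_i\tau_i^{1/3}$, which is at most $\rho$ for a large enough constant $C_2$. If $c\notin\mathcal E$ and $v$ is a unit vector with $\kappa(v)\neq0$, choose $i$ with $\tau_i\le|\kappa(v)|\le2\tau_i$. Then $\omega(v)>\rho|\kappa(v)|^3/(8C_2)$. Homogeneity gives \eqref{eq:margin}.
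\end{proof}

\subsection{Accuracy of the convex program}

\begin{lemma}\label{lem:sdp}
There are constants $C_0$, $C_3$ and $\delta_*>0$, depending only on $L$, with the following property. If $c\notin\mathcal E$, $\delta\le\delta_*$ and the curves are $\delta$-accurate, then \eqref{eq:sdp} can be solved in a number of operations polynomial in $p$ and $1/\delta$, and any solution $\widehat\zeta$ satisfies
\[
\|\widehat\zeta-\beta\|\le C_3(\delta/\rho)^{1/4}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bounds}, $T_z$ is bounded and Lipschitz in $z$, so $\|\widehat G_z-G_z\|\le C\delta$ on the grid. For small $\delta_*<1$ we also have $C^{-1}I\preceq\widehat\Sigma_0\preceq CI$. By \eqref{eq:key}, we can choose $C_0$ so that $\beta$ satisfies the constraints with $C_0/2$ in place of $C_0$. The feasible set then contains a ball of radius $\delta/C$ about $\beta$, and every solution lies in $\{\zeta:\zeta^\top\widehat\Sigma_0\zeta\le C\}$. Started from this set, the ellipsoid method solves the program in polynomially many operations \citep{grotschel88}.

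Put $v=\widehat\zeta-\beta$, so that $\|v\|\le C$. Feasibility gives $\|G_z[v]\|\le C\delta$ on the grid, and hence on $[0,4]$. By \eqref{eq:key}, $\omega(v)\le C\delta$. Comparing objectives gives $\widehat\zeta^\top\Sigma_0\widehat\zeta\le\beta^\top\Sigma_0\beta+C\delta$, that is,
\[
v^\top\Sigma_0v+2\kappa(v)\le C\delta .
\]
So either $\|v\|^2\le C\delta$, which suffices, or $|\kappa(v)|\ge\|v\|^2/C$. In the second case \eqref{eq:margin} gives $\rho\|v\|^6\le C\delta\|v\|^2$.
\end{proof}

\subsection{Accuracy of the estimated curves}

\begin{lemma}\label{lem:curves}
Let $\delta,\alpha\in(0,1)$.
\begin{enumerate}
\item There are $k$ and $C_{L,\delta}$, depending only on $L$ and $\delta$, such that the initial curves from $n\ge C_{L,\delta}\,p^3$ observations are $\delta$-accurate with probability at least $0.95$.
\item There is $C_4$, depending only on $L$, such that the following holds. If a fixed pilot satisfies $\|\zeta-\beta\|\le1$ and $C_4\|\zeta-\beta\|^5\le\delta$, then the refined curves from $n\ge C_4\,p^3(\alpha\delta)^{-2}$ observations are $\delta$-accurate with probability at least $1-\alpha$.
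\end{enumerate}
\end{lemma}
\begin{proof}
We begin with the second claim. Among the observations with $Y_i=y$, replacing $X_i$ by $U_i$ changes neither the normalized weights nor the central moments. Hence $\widehat\Sigma_{y,z}$ and $\widehat T_{y,z}$ are functions of the averages
\[
S_q(z)=\frac1n\sum_{i=1}^n1\{Y_i=y\}\,e^{(z-y)\zeta^\top U_i}\,U_i^{\otimes q},\qquad q=0,1,2,3.
\]
By sub-Gaussianity, each summand and its derivative in $z$ have mean squared Frobenius norm at most $Cp^3$. The inequality $\sup_z\|f(z)\|\le\|f(0)\|+\int_0^4\|f'(z)\|\,dz$ therefore gives
\[
\E\sup_{0\le z\le4}\|S_q(z)-\E S_q(z)\|\le C\sqrt{p^3/n}.
\]
We have $\E S_0(z)\ge1/C$ and $\|\E S_q(z)\|\le C$. The central moments are fixed linear combinations of tensor products of the ratios $S_q/S_0$. They are thus $C$-Lipschitz functions of the averages, within distance $1/C$ of the expectations. By Markov's inequality, for large $C_4$ the sampling error in \eqref{eq:refined} is at most $\delta/2$, uniformly in $z$, with probability at least $1-\alpha$.

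It remains to bound the bias. Weighting $P_y$ by $\exp\{(z-y)\zeta^\top U\}$ gives a distribution whose cumulant of order $q$ is
\[
F_z(y)=\nabla^qK\big(z\zeta+y(\beta-\zeta)\big),\qquad q=2,3.
\]
Regard $y$ as a real variable in $[0,4]$. The quantity to be estimated is $F_z(z)=\nabla^qK(z\beta)$. The population version of \eqref{eq:refined} is the polynomial that interpolates $F_z$ at $0,\dots,4$, evaluated at $z$. By \eqref{eq:bounds}, the fifth derivative of $F_z$ has norm at most $C\|\beta-\zeta\|^5$. The interpolation error is bounded by a constant times this, and so by $\delta/2$ for large $C_4$.

For the first claim, note that $Z_z\ge1/C$ and $\|M_z^{(q)}\|\le C$ on $[0,4]$. It is therefore enough to estimate each $M_z^{(q)}$ to within $\delta/C$. Choose $k$ so that $e_k$ in Lemma~\ref{lem:interp} is at most half of this. The coefficients $a_{k,y}(z)$ are bounded, and $P(Y=y)$ is bounded below for $y\le k$, by constants depending on $L$ and $k$. The sampling argument above, with $\zeta=0$ and $y\le k$, controls the remaining error.
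\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

The convex program takes a fourth root of the error of the curves, and the refinement takes a fifth power of the error of the pilot. Their composition contracts.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\mathcal E$ from Lemma~\ref{lem:margin}. Let $\delta_j=2^{-j}\delta_0$ and $r_j=C_3(\delta_j/\rho)^{1/4}$. Choose $\delta_0=\rho^5/C$, with $C$ so large that $\delta_0\le\delta_*$, $r_0\le1$ and
\[
C_4r_j^5=C_4C_3^5(\delta_j/\rho^5)^{1/4}\,\delta_j\le\delta_{j+1}\qquad\text{for all }j\ge0.
\]
Let $J\ge0$ be the first index with $r_J\le\varepsilon$. Then $\delta_J\ge\min(\delta_0,\rho\varepsilon^4/C)$.

Choose $k$ and the size of batch $0$ by the first part of Lemma~\ref{lem:curves}, with $\delta=\delta_0$. With probability at least $0.95$ the initial curves are $\delta_0$-accurate, and then $\|\widehat\beta^{(0)}-\beta\|\le r_0$ by Lemma~\ref{lem:sdp}.

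For $1\le j\le J$, put $\alpha_j=0.01\cdot2^{-(J-j)/2}$ and give batch $j$ the size $\lceil C_4p^3(\alpha_j\delta_j)^{-2}\rceil$. Condition on the earlier batches, and suppose that $\|\widehat\beta^{(j-1)}-\beta\|\le r_{j-1}$. By the second part of Lemma~\ref{lem:curves}, the refined curves are $\delta_j$-accurate with probability at least $1-\alpha_j$. Lemma~\ref{lem:sdp} then gives $\|\widehat\beta^{(j)}-\beta\|\le r_j$.

The total probability of failure is at most $0.05+\sum_j\alpha_j<0.1$. The batch sizes sum to at most
\[
C_{L,\delta_0}\,p^3+Cp^3\delta_J^{-2}\le C_{L,\rho}\,p^3\varepsilon^{-8}.
\]
The curves are needed only on grids of size $O(1/\delta_j)$, so each round takes polynomially many operations. If a curve is undefined, or a program is not solved within the bound of Lemma~\ref{lem:sdp}, the algorithm stops and returns zero. This can happen only on the event of failure.
\end{proof}

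\section{Limits of recovery from a single environment}\label{sec:limits}

In this section, we examine the roles of the conditions on the covariates, of the exceptional intercepts and of the Poisson family.

\subsection{Unrestricted covariates}

Call $(c,\beta)$ \emph{correct} for the law of $(X,Y)$ if $Y\mid X_S\sim\mathrm{Poisson}(e^{c+\beta^\top X})$, where $S$ is the support of $\beta$. In a structural causal model with a Poisson log-linear target, the causal parameter is correct. Without restrictions on the covariates, finding any correct model is hard. This is a single-environment counterpart of the result of \citet{gu25}.

\begin{proposition}\label{prop:np}
Unless $\mathrm{RP}=\mathrm{NP}$, no randomized algorithm with running time polynomial in $p$ can do the following: given samples from any structural causal model with $p$ binary covariates and a Poisson log-linear target whose linear predictor is uniform on $\{0,1\}$, return the support of a correct parameter with probability at least $2/3$.
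\end{proposition}
\begin{proof}
We reduce from one-in-three satisfiability, which is NP-complete \citep{schaefer78}. It asks for an assignment that makes exactly one of the three distinct literals in each clause true. Introduce one covariate for each literal. Draw $A\sim\mathrm{Bernoulli}(1/2)$ and $Y\mid A\sim\mathrm{Poisson}(e^A)$. Then draw $A'$ afresh from the law of $A$ given $Y$. Independently, choose a variable or a clause $R$ uniformly at random. If $R$ is a variable, give its two literals the values $A$ and $A'$. If $R$ is a clause, give its three literals the value $A$. Set all other covariates to zero. This law can be sampled to exponential accuracy in polynomial time.

Let $S$ be the set of true literals of a solution. Given $R$, exactly one coordinate of $X_S$ is not identically zero, and it equals $A$ or $A'$. Since $(A',Y)$ has the law of $(A,Y)$, the target given $X_S$ is Poisson with log-rate $\sum_{j\in S}X_j$. Generating $X_S$, then $Y$, and then the other covariates gives a structural causal model of the stated kind.

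Conversely, let $(c,\beta)$ be correct and $\theta=c+\beta^\top X$. A Poisson mixture determines its mixing distribution, through its generating function, so $\theta$ is uniform on $\{0,1\}$. As $P(X=0)>0$, we have $c\in\{0,1\}$. All four values of $(A,A')$ occur, so each coefficient is $0$ or $1-2c$. It follows that each variable and each clause has at most one literal with a non-zero coefficient. The probability $P(\theta\ne c\mid R)$ is $1/2$ if $R$ has such a literal, and $0$ otherwise. Since $P(\theta\ne c)=1/2$, every $R$ has one. Hence the support of $\beta$ is a solution. Solutions can be verified, so the algorithm would place the problem in RP.
\end{proof}

In particular, no polynomial time stepwise rule is valid in the generality considered by \citet{polinelli24}, unless $\mathrm{RP}=\mathrm{NP}$. These instances are subject neither to additivity nor to a uniform sub-Gaussian bound. The proposition shows that some restriction is needed, but not that each of ours is.

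\subsection{Exceptional intercepts}

The set $\mathcal E$ cannot be removed from Theorem~\ref{th:main}, even with three covariates and unlimited computation.

\begin{proposition}\label{prop:lower}
There are absolute constants $L$ and $C$ such that the following holds for every $\varepsilon\in(0,1)$. There are two acyclic Poisson models satisfying Definition~\ref{def:model} and Assumption~\ref{as:main}, with $C^{-1}I\preceq V\preceq CI$ and with coefficients $(1,\varepsilon,0)$ and $(1,0,\varepsilon)$, whose laws of $(X,Y)$ are within total variation distance $C\exp\{-1/(8\varepsilon^2)\}$.
\end{proposition}
\begin{proof}
Let $\Pi$ be the law of three independent variables, the first uniform on $\{-1,1\}$ and the others standard normal truncated to $[-1/\varepsilon,1/\varepsilon]$. Put
\[
\theta=u_1+\varepsilon u_2\in[-2,2],\qquad dQ\propto\exp(e^\theta)\,d\Pi,\qquad\gamma(y)=(0,0,\varepsilon y).
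\]
The density of $Q$ with respect to $\Pi$ is bounded above and below by absolute constants. So, after centring, the assumptions hold with an absolute $L$. The second model is obtained by exchanging the last two coordinates.

Given $Y=y$, the coordinates of $X$ are independent. Both $X_2$ and $X_3$ are truncated $N(\varepsilon y,1)$ variables. For $y\le1/(2\varepsilon^2)$, each truncation removes mass at most $2\exp\{-1/(8\varepsilon^2)\}$. Larger $y$ have total probability at most $C\exp\{-1/(2\varepsilon^2)\}$, because $\E e^Y\le C$. Exchanging $X_2$ and $X_3$ therefore changes the law by at most the stated amount.
\end{proof}

Total variation distance grows at most linearly with the sample size. A procedure that finds the parents in both models with probability $0.9$, or estimates their coefficients to within a small multiple of $\varepsilon$, thus needs at least a constant times $\exp\{1/(8\varepsilon^2)\}$ observations.

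\subsection{Other response families}\label{sec:families}

We now drop Assumption~\ref{as:main} and return to a general $\nu$. Call the family \emph{sub-Gaussian} if $\int e^{ry^2}\nu(dy)<\infty$ for some $r>0$. The Gaussian and binomial families are sub-Gaussian. The Poisson, negative binomial, gamma and inverse Gaussian families are not.

Identification can fail only if a tilt looks like a translation. Say that $(d,a)\in\R^p\times\R^p$ is a \emph{tilt-shift pair} for a measure $\Pi$ if, for some $k>0$ and all Borel sets $B$,
\begin{equation}\label{eq:pair}
\Pi(B+a)=k\int_Be^{-d^\top u}\,\Pi(du).
\end{equation}
This property is unchanged if $\Pi$ is translated, or multiplied by the exponential of an affine function. Call $(c,\beta)$ \emph{ambiguous for $Q$} if $\Pi(du)=e^{-b(c+\beta^\top u)}Q(du)$ has a tilt-shift pair with $\beta^\top a\ne0$.

\begin{teo}\label{th:families}
Consider models satisfying Definition~\ref{def:model} with a given $\nu$.
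\begin{enumerate}
\item If two models give the same law of $(X,Y)$, and neither parameter is ambiguous for its own $Q$, then they have the same causal coefficients.
\item If the family is not sub-Gaussian, no parameter is ambiguous, so the causal coefficients are always identified. If it is sub-Gaussian, there are two acyclic models with the same law and different parents.
\item For a binomial family, including logistic regression, each $Q$ has at most $2p$ ambiguous parameters $(c,\beta)$.
\end{enumerate}
\end{teo}
\begin{proof}
For the first claim, let the coefficients be $\beta$ and $\tilde\beta$. For $\nu$-almost every $y$, the law of $X$ given $Y=y$ is a translate of the normalized measure $e^{y\beta^\top u}\Pi(du)$, and likewise in the second model. Pick two such values $y_0\ne y_1$, with conditional laws $R_0$ and $R_1$. Then $R_1$ is a translate of the tilt of $R_0$ by $(y_1-y_0)\beta$, and also of its tilt by $(y_1-y_0)\tilde\beta$. So the tilt of $R_1$ by $d=(y_1-y_0)(\tilde\beta-\beta)$ is its translate by some $a$. Thus $(d,a)$ is a tilt-shift pair for $R_1$, and hence for $\Pi$ and $\tilde\Pi$. By assumption $\beta^\top a=\tilde\beta^\top a=0$, so $d^\top a=0$. Applying \eqref{eq:pair} for $R_1$ to sets defined by $d^\top u$ shows that $d^\top u$ is almost surely constant. As $Q$ is not concentrated on a hyperplane, $d=0$.

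For the second claim, suppose that $\Pi$ has a pair with $\beta^\top a\ne0$. Iterating \eqref{eq:pair} gives, for $j\in\mathbb Z$,
\[
\Pi(B+ja)=k^je^{-j(j-1)d^\top a/2}\int_Be^{-jd^\top u}\,\Pi(du).
\]
Take a ball $B$ with $\Pi(B)>0$. For a constant $\Lambda$ depending on the model,
\[
\int e^{y(c+\beta^\top u)}\Pi(du)\ge\exp\{jy\,\beta^\top a-\Lambda(1+|y|+j^2)\}.
\]
Choose $j$ nearest to $y\beta^\top a/(2\Lambda)$. The right-hand side is then at least a positive constant times $e^{ry^2}$, for some $r>0$. The left-hand side is the density of $Y$ with respect to $\nu$, so the family is sub-Gaussian.

Conversely, a sub-Gaussian family has $b(\theta)\le\Lambda(1+\theta^2)$ for some $\Lambda$. For small $t>0$ we can then take $p=2$, $c=0$ and
\[
Q(du)\propto\exp\{b(tu_1)-\|u\|^2/2\}\,du,\qquad\beta=(t,0),\qquad\gamma(y)=(0,ty).
\]
Given $Y=y$, the covariates are independent $N(ty,1)$ variables. Exchanging the parent and the child leaves the law unchanged.

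For the third claim, $b$ is a positive multiple of $\log(1+e^\theta)$. Let $(c_i,\beta_i)$, $i=1,2$, be ambiguous with shifts $a_i$. Write $b_i(u)=b(c_i+\beta_i^\top u)$ and $\Delta_af(u)=f(u+a)-f(u)$. By \eqref{eq:pair}, $Q(\cdot+a_i)$ is equivalent to $Q$, and its log-density is $\Delta_{a_i}b_i$ plus an affine function. Computing the density of $Q(\cdot+a_1+a_2)$ in both orders shows that $\Delta_{a_1}\Delta_{a_2}(b_1-b_2)$ is almost surely constant. For $Q$-almost every $u$, the sequence
\[
F(j)=\Delta_{a_2}(b_1-b_2)(u+ja_1),\qquad j\in\mathbb Z,
\]
is therefore affine in $j$. It is bounded because $b$ is Lipschitz, so it is constant.

Suppose that $l=\beta_1^\top a_2\ne0$. By strict convexity, the contribution of $b_1$ to $F$ is not constant, so $\beta_2^\top a_1\ne0$. Changing the sign of $(c_i,\beta_i)$ changes $b_i$ by an affine function, so we may assume $\beta_i^\top a_1>0$ for both $i$. Letting $j\to-\infty$ gives $F=0$, and letting $j\to\infty$ gives $\beta_2^\top a_2=l$. The map $\theta\mapsto b(\theta+l)-b(\theta)$ is injective. Hence $F(0)=0$ implies $c_1+\beta_1^\top u=c_2+\beta_2^\top u$ almost surely, and the parameters coincide.

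Thus ambiguous parameters that are distinct up to sign satisfy $\beta_i^\top a_j=0$ for $i\ne j$, while $\beta_i^\top a_i\ne0$. Their coefficient vectors are linearly independent, so there are at most $p$ of them up to sign.
\end{proof}

For a binary target, the counterexample in the second claim is the classical model of linear discriminant analysis. This explains why one environment is insufficient in Gaussian classification models such as that of \citet{wang22}, although it is sufficient for a Poisson target.

\section{Conclusion}\label{sec:conclusion}

We have shown that, when a Poisson log-linear target with observed parents acts additively on the covariates, its causal coefficients can be found from one environment without a search over models. Under Assumption~\ref{as:main}, they are the minimum variance solution of a linear system. For all intercepts outside a small set, that system has a margin which does not depend on the dimension or on the particular distribution of the covariates. The margin leads to an estimator with polynomial cost in both time and data.

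The result is theoretical. The constants grow quickly with $L$, we do not claim that the exponents in $p^3\varepsilon^{-8}$ are optimal, and we have not studied the algorithm numerically. The bound on the linear predictor admits truncated Gaussian parents but not exactly Gaussian ones, for which we prove identification only. The same is true of logistic regression: Theorem~\ref{th:families} gives identification among unambiguous parameters, but two response values are too few for our interpolation. We do not know whether the logistic case admits a polynomial time algorithm, or how far additivity can be relaxed before the problem becomes hard.

\end{document}
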